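# SHIFTS AND TILTS IN GENERALIZED SEMI-INFINITE OPTIMIZATION: THE SMOOTHNESS NEEDED FOR GENERIC REGULARITY

Claude

*Autonomous unpublished manuscript*

We study the constraint systems

$$M(a,c)=\{x\in\mathbb R^n\mid g(x,y)\ge a\cdot x+c\ \ (y\in Y(x))\},$$

whose index sets have dimension $q\ge1$, are locally uniformly bounded and satisfy the linear independence constraint qualification. We ask how smooth the data must be for the extended Mangasarian–Fromovitz qualification to hold after almost every perturbation. For *tilts* $(a,c)$ and $n\ge2$, the critical class is $C^{1,(n-1)/(n+1)}$, whatever $q$ is. Every larger Hölder exponent suffices, and for every smaller one an open set of tilts can fail. For *shifts* ($a=0$) and $n\ge3$, the number of derivatives needed lies between $nq/6$ and $nq+1$. It equals $(n-2)q/2+O(q^{2/3})$ for $n=3,4,5$. For fixed $n\ge6$ we determine its growth in $q$ within a factor smaller than two. We also find the critical exponents for almost every flat, and almost every grid, to be transversal to a regular feasible set.

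## 1. Introduction

Small changes of the constraints are a standard tool in generalized semi-infinite ($\mathcal{GSI}$) optimization. They occur, for example, in

— *relaxing or tightening the right-hand side*, to obtain bounds and feasible points [8];

— *cutting the feasible set by polytopes and cubes*, to obtain linear subproblems [11];

— *the topological stability theory* of feasible sets [4].

The problems under consideration have the form

$$\text{Minimize } f(x)\ \text{ on }\ M=\{x\in\mathbb R^n\mid h(x)=0,\ g(x,y)\ge0\ (y\in Y(x))\},$$

where $Y(x)=\{y\mid u(x,y)=0,\ v(x,y)\ge0\}$ and $h,u,v$ have finitely many components.

Pickl and Weber [11] approximate such problems, with $C^1$ data, by mosaics of linear programs. Their convergence theorem requires the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) and cuts in transversal position. They obtain this position by moving faces slightly, and they expect translations to suffice on fine grids. This raises a basic question: **when does one randomly chosen perturbation make a semi-infinite system regular everywhere?**

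For one inequality, shifts are governed by the Morse–Sard theorem: $n$ derivatives suffice [9], and $n-1$ do not [18]. Finitely many constraints are treated in [15], and compact countable families in [1]. For a $q$-dimensional family, Rifford's argument [13] applies Sard's theorem to a function of $2n+(n+1)q$ variables and uses that many derivatives; see also [21]. For tilts, almost sure transversality is known for sets of positive reach [3], which covers $C^{1,1}$ data, and for d.c. sets [12]. We know of no earlier sharp Hölder exponent for tilts, and of no matching bounds for the dependence of shifts on $q$.

We show that the two perturbations behave very differently. Tilts need fewer than two derivatives, and we find the exact exponent (Theorem 3.1). Shifts need a number of derivatives proportional to $nq$ (Theorem 3.2). There is also a gain over the classical count: because active indices are *minimizers*, each of their coordinates costs asymptotically only half a derivative. We prove that this half is optimal.

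We work under the two assumptions on the index sets made in [11].

**ASSUMPTION A (Boundedness):** The sets $Y(x)$ are uniformly bounded for $x$ in compact sets.

**ASSUMPTION B (LICQ):** The linear independence constraint qualification holds on every $Y(x)$. We write $q\ge1$ for the dimension of these manifolds with corners.

By the implicit function theorem, $Y(x)$ is then locally a finite union of sets $y^j(x,[0,1]^q)$, with $y^j$ as smooth as $u$ and $v$. Substituting these maps into $g$ gives an ordinary semi-infinite system, and EMFCQ is defined through this representation [11, 17]. The substitution commutes with our perturbations, and countably many neighbourhoods cover $\mathbb R^n$. Hence, from now on, **$Y$ is a fixed finite disjoint union of $q$-dimensional cubes**. Our counterexamples also have this form.

**DEFINITION 1.1.** *Let $Y_0(x)=\{y\in Y\mid g(x,y)=0\}$.* **EMFCQ** *holds on $M$ if, at every $x\in M$, the matrix $Dh(x)$ has full row rank and some $\zeta\in\ker Dh(x)$ satisfies $D_xg(x,y)\zeta>0$ for all $y\in Y_0(x)$. The* **normals** *at $x$ are the finite sums*

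$$\nu=\sum_i\mu_iDh_i(x)-\sum_j\lambda_jD_xg(x,y_j),\qquad \lambda_j\ge0,\quad y_j\in Y_0(x).$$

*An affine subspace (a* **flat***) $L$ is* **transversal** *to $M$ if no nonzero normal at a point of $M\cap L$ is orthogonal to $L$.*

If $M$ satisfies EMFCQ, then by separation $L$ is transversal exactly when EMFCQ survives the addition of the equations of $L$.

For the systems $M(a,c)$ we omit $h$. Equations with independent gradients can be removed by charts before a shift is made. Put $\varphi(x)=\min_{y\in Y}g(x,y)$.

**DEFINITION 1.2.** *A number $c$ is* **$r$-critical** *if there are a point $x$ and indices $y_1,\dots,y_r$ with*

$$g(x,y_i)=\varphi(x)=c\quad(i=1,\dots,r),\qquad 0\in\operatorname{conv}\{D_xg(x,y_i)\mid i=1,\dots,r\}.$$

*Let $\kappa_r(n,q)$ be the least integer $k\ge1$ such that the $r$-critical values form a null set for every $Y$ as above and every $g\in C^k(\mathbb R^n\times Y)$. Put $\kappa(n,q)=\kappa_{n+1}(n,q)$.*

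By Carathéodory's theorem, $M(0,c)$ violates EMFCQ exactly when $c$ is $(n+1)$-critical. So $\kappa(n,q)$ is the number of derivatives needed for almost every shift to be regular.

Throughout, $C$ denotes constants that do not depend on the scale parameters. The class $C^{1,\alpha}$, $0<\alpha<1$, is understood locally, and for $g(\cdot,y)$ uniformly in $y$.

## 2. The perturbations and their geometric background

Part 1 treats tilts. Parts 2 and 3 provide the upper and lower bounds for shifts.

### 2.1. Part 1.a: Covering the normals of a feasible set

Let the data be of class $C^{1,\alpha}$, and let EMFCQ hold on $M$. Put $m=n-1$ if there are no equations, and $m=n-e$ if there are $e\ge1$ equations. The points with a nonzero normal lie on an $m$-dimensional Lipschitz manifold [4].

Fix a small closed ball around a point of $M$. Let $\Gamma$ consist of the pairs $(x,\nu)$, where $x\in M$ lies in this ball and $\nu$ is a unit normal at $x$. EMFCQ bounds the multipliers of these normals uniformly. Taylor's formula therefore gives

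$$\nu\cdot(x'-x)\le C|x'-x|^{1+\alpha}\qquad\text{for }(x,\nu),(x',\nu')\in\Gamma. \tag{2.1}$$

**LEMMA 2.1.** *For small $\rho$, the set $\Gamma$ splits into at most $C\rho^{-(1-\alpha)m-\alpha(n-1)}$ classes, within each of which $|x-x'|\le C\rho$ and $|\nu-\nu'|\le C\rho^\alpha$.*

*Proof:* We use Minty's parametrization [7], at a scale depending on $\rho$. Put $\tau=\rho^{1-\alpha}$. First split $\Gamma$ into $C\tau^{-m}$ parts, in each of which $x$ lies in a ball of radius $\tau$ and $\nu$ lies within $1/10$ of a unit vector $\bar\nu$.

In one part, put $z=x+\tau\nu$, and let $\Delta$ denote differences between two pairs. By (2.1), $\Delta\nu\cdot\Delta x\ge-C|\Delta x|^{1+\alpha}$. Expanding $|\Delta z|^2$ and using Young's inequality, we get

$$|\Delta x|^2+\tau^2|\Delta\nu|^2\le2|\Delta z|^2+C\rho^2. \tag{2.2}$$

Moreover,

$$\nu\cdot(z'-z)=\nu\cdot(x'-x)+\tau(\nu\cdot\nu'-1)\le C|\Delta x|^{1+\alpha},$$

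and the same holds with the two pairs exchanged. Since $|\Delta x|\le2\tau$ is small, (2.2) yields

$$|\bar\nu\cdot\Delta z|\le\tfrac1{10}|\Delta z|+\tfrac1{10}|\Delta x|\le\tfrac14|\Delta z|+C\rho .$$

Thus, if the projections of $z,z'$ to $\bar\nu^\perp$ are within $\rho$ of each other, then $|\Delta z|\le C\rho$. In that case (2.2) gives the required estimates. The projections lie in an $(n-1)$-dimensional ball of radius $2\tau$. This ball splits into $C(\tau/\rho)^{n-1}=C\rho^{-\alpha(n-1)}$ sets of diameter $\rho$. ∎

**PROPOSITION 2.2.** *Let $1\le p\le n$ and $d=m-p$. If $\alpha(d+2)>d$, then almost every flat of codimension $p$ is transversal to $M$.*

*Proof:* We measure flats by choosing their direction $V$ uniformly and their offset by Lebesgue measure on $V^\perp$. Write $\pi_V$ for the orthogonal projection onto $V$. Fix a class from Lemma 2.1 and a member $(x_0,\nu_0)$ of it.

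Suppose that $(x,\nu)$ belongs to this class and that $\nu\perp V$. Then $|\pi_V\nu_0|\le C\rho^\alpha$, an event of probability at most $C\rho^{\alpha(n-p)}$. Applying (2.1) in both directions gives $|\nu_0\cdot(x-x_0)|\le C\rho^{1+\alpha}$. Hence

$$|\pi_{V^\perp}\nu_0\cdot(x-x_0)|\le C\rho^{1+\alpha}.$$

For fixed $V$, the offset $\pi_{V^\perp}x$ is therefore confined to a box of volume $C\rho^{p-1}\rho^{1+\alpha}$.

Summing over the classes, the flats that fail to be transversal in our ball have outer measure at most

$$C\rho^{-(1-\alpha)m-\alpha(n-1)+\alpha(n-p)+p+\alpha}=C\rho^{\alpha(d+2)-d}.$$

Let $\rho\to0$, and cover $M$ by countably many balls. ∎

### 2.2. Part 1.b: A graph tangent to an open set of hyperplanes

The next construction is self-similar, in the tradition of [5, 18]. Let $\mathcal B$ be the set of affine functions $P(x)=a\cdot x+c$ with $\|a\|_\infty\le1$ and $|c|\le1$.

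**PROPOSITION 2.3.** *Let $0<\alpha<(n-1)/(n+1)$. There is a function $F\in C^{1,\alpha}(\mathbb R^n)$, supported in $[-1,1]^n$, such that for every $P\in\mathcal B$ some point $x$ satisfies $F(x)=P(x)$ and $DF(x)=DP$.*

*Proof:* Let $K$ be a large even integer. Divide $[-1,1]^n$ into $(K/2)^n$ tiles of side $4/K$, and order them so that consecutive tiles share a facet. Choose $CK^{n\alpha}$ slopes such that every $a\in[-1,1]^n$ is within $K^{-\alpha}/4$ of one of them in the maximum norm. Put $R=n+2$ and $T=\lceil2RK^{1+\alpha}\rceil$.

Give each chosen slope $a_0$ its own run of $T+1$ consecutive tiles. There are enough tiles for large $K$, because $n\alpha+1+\alpha<n$. If the run has centres $x_0,\dots,x_T$, attach to its $j$th tile the function

$$P_j(x)=a_0\cdot x-R+2Rj/T .$$

Let $P\in\mathcal B$ have its slope within $K^{-\alpha}/4$ of $a_0$. The numbers $(P-P_j)(x_j)$ are positive at $j=0$ and negative at $j=T$. Consecutive ones differ by at most $2K^{-1-\alpha}$. So one of them has modulus at most $K^{-1-\alpha}$.

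Now index all tiles in use by $w$. We have shown that for every $P\in\mathcal B$ there are $w$ and $P'\in\mathcal B$ with

$$P(x)=P_w(x)+K^{-1-\alpha}P'(K(x-x_w)). \tag{2.14a}$$

Let $\chi$ be smooth, supported in $(-2,2)^n$ and equal to $1$ on $[-1,1]^n$. Define

$$F_0(x)=\sum_w\chi(K(x-x_w))P_w(x),\qquad F_{j+1}(x)=K^{-1-\alpha}\sum_wF_j(K(x-x_w)).$$

The summands have disjoint supports, so $\|D^iF_j\|_\infty\le CK^{j(i-1-\alpha)}$ for $i=0,1,2$. Hence $F=\sum_jF_j$ belongs to $C^{1,\alpha}$. On the cube $x_w+[-1/K,1/K]^n$, (2.14a) gives

$$(F-P)(x)=K^{-1-\alpha}(F-P')(K(x-x_w)).$$

Iterating, we obtain nested cubes on the $j$th of which both $|F-P|$ and $|DF-DP|$ are at most $CK^{-j\alpha}$. Their common point is the required $x$. ∎

### 2.3. Part 2.a: Critical values at minimizing indices

We use the following case of Yomdin's theorem on near-critical values [19], [21, Chapter 9].

**(Y)** *Let $T$ be a $C^\ell$ map, $\ell\ge1$, from a $Q$-dimensional cube to a Euclidean space. For $0<\delta<1$, the image of $\{|DT|\le\delta\}$ can be covered by $C\delta^{-Q/\ell}$ balls of radius $\delta$. The constant depends only on the cube, the dimensions, $\ell$ and a bound for $\|T\|_{C^\ell}$.*

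A map is called *$J$-flat* on a set if it vanishes there together with its derivatives of order at most $J$. The next lemma is a finite version of Morse's decomposition [9]. What matters is that its loss of derivatives does not depend on the dimension.

**LEMMA 2.4.** *Let $\Phi$ be a vector-valued $C^s$ map on an open set, vanishing on $E$. Suppose that $s'=s-J(J-1)/2\ge J\ge1$. Then $E$ is a countable union of sets $E'$, each lying on a $C^{s'}$ submanifold $S'$ such that $\Phi|_{S'}$ is $J$-flat on $E'$.*

*Proof:* Suppose that $(j-1)$-flatness has been reached on some submanifold. In a chart, let $\Psi$ be the vector of all partial derivatives of $\Phi$ of order $j-1$. It vanishes on the current piece of $E$.

Split this piece according to the rank of $D\Psi$ and a choice of that many components with independent differentials. Where these differentials are independent, the common zeros of the chosen components form a submanifold. Its tangent space at points of the new piece is $\ker D\Psi$. At those points the $j$th derivative of the restricted map is the restriction of $D^j\Phi$ to $\ker D\Psi$, which is zero.

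This step loses $j-1$ derivatives. Perform it for $j=1,\dots,J$. ∎

**PROPOSITION 2.5.** *Let $U\subset\mathbb R^n\times\mathbb R^Q$ be open and $G\in C^k(U)$. Let $E$ be a set of critical points of $G$ such that*

$$G(x,w)\le G(x,w')\qquad\text{whenever }(x,w)\in E,\ (x,w')\in U. \tag{2.3}$$

*If $J\ge1$ is an integer and $\ell=k-(n+2)J^2\ge1$, then the Hausdorff dimension of $G(E)$ satisfies*

$$\dim_HG(E)\le\frac nJ+\frac Q{2\ell}.$$

Without (2.3), the classical bound is $(n+Q)/k$. The proof gains a factor two in $Q$ by comparing values at points with the same $x$.

*Proof:* **Step 1: a normal form.** We decompose $E$ into countably many pieces $\Theta(Z)$, where

$$\Theta(x',\eta)=\big(x',A(x',\eta),W(x',\eta)\big)\in U$$

is a map of class $C^{\ell+J^2}$ on an open set. Here $x=(x',x'')$ after a permutation of coordinates, $A$ gives $x''$, and $W$ gives $w$. We require $\dim\eta\le Q$ and

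$$DG\circ\Theta\ \text{ and }\ D_\eta A\ \text{ are $J$-flat on }Z. \tag{2.4}$$

The *$x$-rank* of a submanifold $S\subset U$ at a point is the dimension of the projection of its tangent space to $\mathbb R^n$. We start with $S=U$, which has $x$-rank $n$.

Suppose that a piece of $E$ lies on $S$ and that the $x$-rank equals $\varrho$ on this piece. Locally, $S$ has a parametrization $\Theta$ as above, with $\dim x'=\varrho$ and $\dim\eta\le Q$. The $x$-rank equals $\varrho+\operatorname{rank}D_\eta A$, so $D_\eta A=0$ on the piece. Apply Lemma 2.4 to $\Phi=(DG\circ\Theta,D_\eta A)$. Then split the resulting pieces according to the $x$-rank of the submanifolds $\Theta(S')$.

Where this rank is smaller than $\varrho$, repeat the procedure with $\Theta(S')$.

Where it equals $\varrho$, the coordinate map $x'$ is a submersion on $S'$. Thus $S'$ is locally parametrized by $(x',\gamma(x',\eta'))$. For $\tilde A(x',\eta')=A(x',\gamma(x',\eta'))$ we have

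$$D_{\eta'}\tilde A=D_\eta A\cdot D_{\eta'}\gamma,$$

which is $J$-flat on the piece. The new parametrization therefore satisfies (2.4).

There are at most $n+1$ rounds, and each loses at most $1+J(J-1)/2\le J^2$ derivatives. This proves the normal form. By a further countable decomposition, we may assume that $Z$ lies in a closed cube inside the domain of $\Theta$.

**Step 2: grouping the points.** For small $\delta$, put $\tau=\delta^{2/J}$. Divide the range of $x'$ into at most $C\tau^{-n}$ cubes of side at most $\tau$. For one of them, with centre $\bar x$, define

$$T(\eta)=\big(\tau^{|\beta|}\partial_{x'}^\beta A(\bar x,\eta)\big)_{|\beta|<J}.$$

These maps are uniformly bounded in $C^\ell$. If $(x',\eta)\in Z$ and $x'$ lies in this cube, then (2.4) gives

$$|\partial^\beta_{x'}D_\eta A(\bar x,\eta)|\le C\tau^{J-|\beta|}.$$

Hence $|DT(\eta)|\le C\delta^2\le\delta$. By (Y), the corresponding values of $T$ lie in $C\delta^{-Q/\ell}$ balls of radius $\delta$. Grouping the points of $Z$ by cube and by ball gives at most $C\delta^{-2n/J-Q/\ell}$ groups.

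**Step 3: using minimality.** Let $(x_1',\eta_1)$ and $(x_2',\eta_2)$ belong to one group, and let $z_1,z_2\in E$ be their images under $\Theta$. Taylor expansion at $\bar x$ shows that

$$|A(x_1',\eta_1)-A(x_1',\eta_2)|\le C\delta .$$

Put $z=\Theta(x_1',\eta_2)$. By (2.4), $|DG\circ\Theta|\le C\tau^J$ on the segment from $(x_2',\eta_2)$ to $(x_1',\eta_2)$. Hence

$$|DG(z)|\le C\delta^2,\qquad |G(z)-G(z_2)|\le C\delta^2 .$$

Let $\tilde z$ have the $x$-component of $z_1$ and the $w$-component of $z$. Then $|\tilde z-z|\le C\delta$, so $\tilde z\in U$ for small $\delta$. By (2.3) and Taylor's formula,

$$G(z_1)\le G(\tilde z)\le G(z)+C\delta^2\le G(z_2)+C\delta^2 .$$

By symmetry, the values in each group lie in an interval of length $C\delta^2$. The count from Step 2 now gives the stated dimension bound. ∎

### 2.4. Part 2.b: Many active indices

Here we reduce to the planar case. Related arguments for d.c. and semiconcave functions appear in [10, 14]. We use Bates' theorem [2]: *the critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set.*

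**LEMMA 2.6.** *Let $g\in C^2$. If $n\le2$, the $(n+1)$-critical values form a null set. If $n\ge3$, almost every $(n+1)$-critical value is $(n-2)$-critical.*

*Proof:* Let $H(x)$ be the convex hull of the gradients $D_xg(x,y)$ at the minimizing indices. On any fixed ball,

$$\varphi(x')\le\varphi(x)+b\cdot(x'-x)+C|x'-x|^2\qquad(b\in H(x)). \tag{2.5}$$

Thus any two points with $0\in H(x)$ and $0\in H(x')$ satisfy

$$|\varphi(x)-\varphi(x')|\le C|x-x'|^2. \tag{2.6}$$

On a subset of the plane, (2.6) is Whitney's compatibility condition for a $C^{1,1}$ extension with zero gradient on that subset [16, Chapter VI]. Bates' theorem therefore settles the case $n\le2$.

Let $n\ge3$, and write $0$ as a convex combination of as few gradients as possible. These gradients are affinely independent and have positive weights. If at least $n-1$ are needed, then $H(x)$ contains a ball of some radius $\varepsilon$ about $0$ in an $(n-2)$-dimensional subspace $V(x)$. By (2.5) and (2.6), two such points satisfy

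$$\varepsilon\,|\pi_{V(x)}(x'-x)|\le C|x'-x|^2 .$$

Split these points into countably many pieces. On each piece we arrange that $\varepsilon$ is fixed, that $\|\pi_{V(x)}-\pi_{V_0}\|\le1/4$ for a fixed subspace $V_0$, and that the diameter is at most $\varepsilon/(4C)$. Then $|\pi_{V_0}(x'-x)|\le|x'-x|/2$ on the piece. Its projection to the plane $V_0^\perp$ is therefore bi-Lipschitz, and the planar argument applies again. ∎

### 2.5. Part 3: Filling an interval with critical values

We first pass through a Cantor family of functions with a smooth parameter. The use of such parametrizations to represent marginal functions goes back to Yomdin [20].

**LEMMA 2.7.** *Let $P$ map the sequences $\omega\in\{0,\dots,b-1\}^{\mathbb N_0}$ to a finite-dimensional normed space. Suppose that $\|P(\omega)-P(\omega')\|\le CN^{-j}$ whenever the first $j$ entries agree. If an integer $p$ satisfies $b\le p^q$ and $(3p)^k<N$, then there is a $C^k$ map $\Pi$ on $[0,1]^q$ with*

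$$\operatorname{im}P\subset\operatorname{im}\Pi\subset\operatorname{conv}(\operatorname{im}P).$$

*Proof:* We assign cubes $I_w$ to finite words $w$, starting with $I_\emptyset=[0,1]^q$. Divide $I_w$ into $p^q$ equal cubes. The concentric cubes of one third the side length in $b$ of these are assigned to the one-letter extensions of $w$.

Let $\chi_w$ be a rescaled smooth bump with values in $[0,1]$, equal to $1$ on $I_w$ and supported inside the tripled cube. Let $P_w=P(w00\ldots)$, and let $w^-$ be $w$ without its last letter. Put

$$\Pi=P_\emptyset+\sum_{w\ne\emptyset}(P_w-P_{w^-})\chi_w .$$

The terms with words of length $j$ have disjoint supports, and their sum has $C^k$ norm at most $CN^{-j}(3p)^{jk}$. So the series converges in $C^k$.

At the point determined by an infinite word $\omega$, the value of $\Pi$ is $P(\omega)$. At every other point it is some $P_w$ or a convex combination of some $P_w$ and $P_{w^-}$. ∎

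We now let $r$ such families act on separate blocks of variables, as in constructions of large Voronoi diagrams (compare [6]). Each family supplies a part of every digit of the critical value. For $n\ge3$, put

$$r_n=\min\{n-2,\lceil n/2\rceil\}.$$

**PROPOSITION 2.8.** *Let $n\ge3$, $1\le r\le r_n$ and $1\le k<rq/2$. There is a function $g\in C^k$, which is a convex quadratic polynomial in $x$ for every $y$, such that every $c\in[0,1/r]$ is $r$-critical.*

*Proof:* **Step 1: the blocks.** Let $N=2^s$ with $s\ge3$ large. Choose block dimensions $m_i$ and exponents $s_i$ as follows.

| Case | $(m_i)$ | $(s_i)$ |
|---|---|---|
| $r=1$ | $3$ | $2s$ |
| $r=2$ | $1,\ 2$ | $s-1,\ s+1$ |
| $r\ge3$ | $1,\dots,1$ | integers as equal as possible, with sum $2s$ |

The numbers $b_i=2^{s_i}$ satisfy

$$\prod_ib_i=N^2,\qquad b_i\le(N/2)^{m_i},\qquad b_i\le2N^{2/r}.$$

Since $r\le r_n$, we have $r-1+\sum_im_i\le n$. So we can write $x=(z,x^1,\dots,x^r)$ with $z\in\mathbb R^{r-1}$ and $x^i\in\mathbb R^{m_i}$, ignoring any remaining coordinates.

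**Step 2: positions and heights.** Choose injections

$$d_i:\{0,\dots,b_i-1\}\to\{0,\dots,N/2-1\}^{m_i}.$$

For a sequence $\omega$ with entries in $\{0,\dots,b_i-1\}$, define

$$a_i(\omega)=2\sum_{j\ge0}N^{-j}d_i(\omega_j),\qquad t_i(\omega)=b_1\cdots b_{i-1}\sum_{j\ge0}N^{-2j-2}\omega_j .$$

If $\omega$ and $\omega'$ first differ at position $j$, summing geometric series gives

$$N^{-j}\le|a_i(\omega)-a_i(\omega')|\le CN^{-j},\qquad |t_i(\omega)-t_i(\omega')|\le N^{-2j}. \tag{2.7}$$

Consider the polynomials

$$P_i(\omega)(x^i)=|x^i-a_i(\omega)|^2+t_i(\omega).$$

By (2.7), $P_i(\omega)$ is a smallest member of this family at the point $x^i=a_i(\omega)$. There it has value $t_i(\omega)$ and gradient zero.

**Step 3: the smooth family.** With $p=\lceil b_i^{1/q}\rceil$ we have $(3p)^k\le C_kN^{2k/(rq)}$, where $C_k$ does not depend on $N$. This is smaller than $N$ for large $s$. By (2.7), Lemma 2.7 provides a $C^k$ family $\Pi_i(y)$ of convex quadratic polynomials. It contains every $P_i(\omega)$ and has the same pointwise minimum.

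Let $\xi=(\xi_1,\dots,\xi_r)$ be a linear isomorphism from $\mathbb R^{r-1}$ onto the vectors in $\mathbb R^r$ with sum zero. Let $Y$ consist of $r$ cubes, and on the $i$th cube put

$$g(x,y)=\xi_i(z)+\Pi_i(y)(x^i).$$

Given sequences $\omega^1,\dots,\omega^r$, set $x^i=a_i(\omega^i)$ and $c=\frac1r\sum_it_i(\omega^i)$. Choose $z$ with $\xi_i(z)+t_i(\omega^i)=c$ for all $i$. Then $\varphi(x)=c$, and each cube contains a minimizing index with gradient $(D\xi_i,0)$. These gradients sum to zero, so $c$ is $r$-critical.

Finally, $\sum_ib_1\cdots b_{i-1}\omega^i_j$ takes every value in $\{0,\dots,N^2-1\}$, independently for each $j$. Hence $\sum_it_i(\omega^i)$ runs through all base-$N^2$ expansions of numbers in $[0,1]$. ∎

## 3. On the smoothness needed for regularity

### 3.1. The main theorems and their proofs

We keep Assumptions A and B, and the number $m$ from Subsection 2.1.

**THEOREM 3.1 (Theorem on Tilts).**

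*(a) Let $M$ satisfy EMFCQ and have $C^{1,\alpha}$ data. Let $1\le p\le n$ and $d=m-p$. If $d\le0$, or if $d\ge1$ and $\alpha>d/(d+2)$, then almost every flat of codimension $p$ is transversal to $M$.*

*(b) For every choice of these dimensions with $d\ge1$, and every $0<\alpha<d/(d+2)$, there is such a set $M$ for which a nonempty open set of flats of codimension $p$ fails to be transversal.*

*(c) Let $n\ge2$. If the data are $C^{1,\alpha}$ with $\alpha>(n-1)/(n+1)$, then $M(a,c)$ satisfies EMFCQ for almost every $(a,c)$. For every $0<\alpha<(n-1)/(n+1)$ there is a function $g\in C^{1,\alpha}$, independent of $y$, for which EMFCQ fails whenever $\|a\|_\infty\le1$ and $|c|\le1$.*

*Proof:* Part (a) is Proposition 2.2.

For (b), take $F$ from Proposition 2.3 in dimension $d+1$. Use coordinates

$$(\xi,t,z,z')\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R^{p-1}\times\mathbb R^{n-m-1}.$$

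If no equations are prescribed, let $M=\{t\le F(\xi)\}$. Otherwise let $M=\{t=F(\xi),\ z'=0\}$. Consider the flats

$$t=P(\xi)+\beta\cdot z',\qquad z=Z(\xi,z'),$$

where $P$ lies in the interior of $\mathcal B$, and $\beta$ and the affine map $Z$ are arbitrary. They form an open set. Each meets $M$ above a point at which $P$ is tangent to $F$. There $(-DP,1,0,-\beta)$ is a normal of $M$ orthogonal to the flat.

For (c), apply (a) in $\mathbb R^{n+1}$ to the set $\{(x,t)\mid g(x,y)\ge t\ (y\in Y)\}$. This set satisfies EMFCQ, and its hyperplane sections have $d=n-1$. The hyperplane $t=a\cdot x+c$ is transversal exactly when $M(a,c)$ satisfies EMFCQ. The counterexample is $g=F$ from Proposition 2.3. ∎

**THEOREM 3.2 (Theorem on Shifts).** *Let $q\ge1$. For $n\le2$ we have $\kappa(n,q)\le2$. For $n\ge3$ the following statements hold, with a constant $C_n$ depending only on $n$.*

*(a) $\kappa(n,q)=\kappa_{n-2}(n,q)$.*

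*(b) For $1\le r\le n+1$,*

$$\kappa_r(n,q)\le\min\Big\{n+1+r(q-1),\ \frac{rq}2+C_nq^{2/3}\Big\}.$$

*(c) For $1\le r\le r_n$ we have $\kappa_r(n,q)\ge rq/2$. This remains true if only functions $g$ that are convex and quadratic in $x$ are admitted.*

*Consequently,*

$$\frac{nq}6\ \le\ \frac{r_nq}2\ \le\ \kappa(n,q)\ \le\ \min\Big\{(n-2)q+3,\ \frac{(n-2)q}2+C_nq^{2/3}\Big\}\ \le\ nq+1 .$$

*In particular, as $q\to\infty$ with $n$ fixed, $\kappa_r(n,q)\sim rq/2$ for every $r\le r_n$, and*

$$\kappa(3,q)\sim\frac q2,\qquad \kappa(4,q)\sim q,\qquad \kappa(5,q)\sim\frac{3q}2 .$$

*Proof:* The case $n\le2$ is contained in Lemma 2.6. That lemma also gives (a), since $\kappa_{n-2}\ge\kappa_1\ge n\ge3$ by Whitney's example [18].

For (b), consider an $r$-critical value and a minimal convex representation of $0$. It uses $r'\le r$ affinely independent gradients, with positive weights $\lambda_i$. Each index $y_i$ lies in the relative interior of a face of one of the cubes. There are only finitely many choices of $r'$ and of these faces, so we fix one. By minimality, the derivative of $g(x,\cdot)$ along the $i$th face vanishes at $y_i$.

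Near $(x,y_1,\dots,y_{r'})$, with the indices restricted to their faces, the equations

$$g(x,y_1)=\dots=g(x,y_{r'})$$

have independent differentials, by affine independence. They define a $C^k$ manifold of dimension at most $n+1+r(q-1)$. On this manifold the common value equals $\sum_i\lambda_ig(x,y_i)$, whose differential vanishes at our point. The Morse–Sard theorem gives the first bound.

For the second bound, let $w=(\lambda,y_1,\dots,y_{r'})$ range over the open simplex times the open faces. This set has dimension $Q<r(q+1)$. Put

$$G(x,w)=\sum_i\lambda_ig(x,y_i).$$

We have $G\ge\varphi$ everywhere, with equality at our point. So this point is critical for $G$ and satisfies (2.3). For $J>n$, Proposition 2.5 shows that the values in question have Hausdorff dimension less than one as soon as

$$k>(n+2)J^2+\frac Q2+\frac{nQ}{2(J-n)}.$$

The choice $J=n+\lceil q^{1/3}\rceil$ proves (b).

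Part (c) is Proposition 2.8. The remaining statements follow because $r_n\ge n/3$ for all $n\ge3$, and $r_n=n-2$ for $n=3,4,5$. ∎

### 3.2. On grids and practical treatments

**COROLLARY 3.3.**

*(a) Let $M$ satisfy EMFCQ and have $C^{1,\alpha}$ data, with $\alpha>(m-1)/(m+1)$. For almost every rigid motion of the unit grid, EMFCQ holds on the intersection of $M$ with every closed cube of every dyadic refinement.*

*(b) Let $n\ge3$ and $0<\alpha<(n-2)/n$. There is a compact body in $\mathbb R^n$, with $C^{1,\alpha}$ boundary, that has a tangent hyperplane in every sufficiently fine cubical grid, whatever the position of the grid.*

*Proof:* (a) The faces of the cubes span countably many flats, all with $d\le m-1$. By Theorem 3.1(a), almost every motion makes all of them transversal to $M$. Suppose that EMFCQ fails at a point of the intersection of $M$ with a cube. Then some nonzero normal of $M$ is a combination of the normals of the active facets. It is therefore orthogonal to one of these flats, a contradiction.

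(b) Take a smooth convex body with finitely many flat boundary pieces, such that every direction is within $45^\circ$ of the normal of one of them. Inside each flat piece, insert a small similar copy of the graph from Proposition 2.3 in dimension $n-1$. A hyperplane is tangent to such a copy if its normal is within $45^\circ$ of the normal of the piece and it passes close enough to the centre of the copy. Every sufficiently fine grid contains such a hyperplane. ∎

Thus, under the hypotheses of (a), one random rigid motion provides transversal cuts of $M$ at all refinement levels of a mosaic method. The rotation matters. For $g$ from Proposition 2.8, the set $\{(x,t)\mid g(x,y)\ge t\ (y\in Y)\}$ satisfies EMFCQ, yet no hyperplane $t=c$ with $0\le c\le1/r$ is transversal to it. For large $q$, these data have as many derivatives as we please.

These examples do not contradict the convergence theorem of [11], nor the adjustment of individual cubes made there. They show that a common transversal grid need not exist for $C^1$ data. They also show that no order of differentiability independent of $q$ makes almost every translation transversal.

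### 3.3. Conclusion

For generalized semi-infinite systems with bounded index sets satisfying LICQ, we have compared two ways of obtaining EMFCQ by perturbation. Tilting has the critical Hölder exponent $(n-1)/(n+1)$, independently of the index set. Shifting needs a number of derivatives of order $nq$ when $n\ge3$. Each coordinate of an active index costs asymptotically half a derivative, and this is exact for up to $r_n$ active indices.

Two cases remain open. We have not decided the endpoint $\alpha=d/(d+2)$ for $d\ge1$. For fixed $n\ge6$, we have shown only that $\kappa(n,q)/q$ lies asymptotically between $\lceil n/2\rceil/2$ and $(n-2)/2$.
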